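# Estimating the Maximum by Random Search: Optimal Rates and Confidence Intervals

Claude

*Autonomous unpublished manuscript*

With $c$ simulations in $d$ dimensions, the largest sample mean of an optimally tuned simple random search estimates the maximum of the objective at rate $c^{-2/(d+4)}$. We determine the best rates available to any estimator. We assume a unique, interior, nondegenerate maximizer, at which the objective has smoothness $s>2$ and the sampling density is positive with smoothness $s-2$. The noise need only have bounded variance. A closed-form estimator that never sees the sampled locations then converges at rate $c^{-s/(2s+d)}$, which is minimax among all nonadaptive procedures, including those that use the locations. If replications are allocated sequentially and the locations remain unseen, the minimax rate is $c^{-1/2}$ for $d\le3$, $(\log\log c/c)^{1/2}$ for $d=4$, and $c^{-s/(2s+d-4)}$ for $d\ge5$. For nondegenerate noise with slightly more than two moments, we obtain asymptotic confidence intervals that require no Hessian. Finally, one nonadaptive procedure attains the rate $c^{-1/2+o(1)}$ on each fixed continuous subanalytic problem with bounded noise variance, in every dimension.

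Categories and Subject Descriptors: G.3 [**Probability and Statistics**]

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Random search, optimal value, minimax rates, confidence intervals

## 1. INTRODUCTION

To judge a solution of a simulation optimization problem, one needs to know the optimal value

$$\alpha^*=\max_{\theta\in\Lambda}\alpha(\theta),\qquad \alpha(\theta)=EX(\theta),\tag{1}$$

where $\Lambda\subseteq\mathbb R^d$ and $X(\theta)$ can be simulated. Simple random search draws $m$ independent points from a density $g$ and makes $n$ replications at each, within a budget $mn\le c$.

Chia and Glynn [2013] analyzed the largest of the $m$ sample means as an estimator of $\alpha^*$. They found the rate $c^{-2/(d+4)}$, attained when $m$ is of order $n^{d/4}$, and proposed it as a benchmark. They also noted that their limit law is hard to use for confidence intervals, because it involves the Hessian of $\alpha$.

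This leaves open how accurately random search itself can determine $\alpha^*$. Call a procedure *blind* if it samples its points from $g$ and uses only the simulation outputs, never the points. Put

$$r_1(c)=c^{-s/(2s+d)},\qquad r_2(c)=\begin{cases}c^{-1/2},&d\le3,\\ (\log\log c/c)^{1/2},&d=4,\\ c^{-s/(2s+d-4)},&d\ge5.\end{cases}\tag{2}$$

We prove four results. The first three assume bounded variance and a unique, interior, nondegenerate maximizer, at which $\alpha$ has smoothness $s>2$ and $g$ is positive with smoothness $s-2$.

(a) Simple random search with a blind, closed-form estimator attains the rate $r_1(c)$. No nonadaptive procedure has a better worst-case rate, even if it uses the locations (Theorems 3.2 and 5.1).

(b) The minimax rate over all blind procedures, with sequential replication allowed, is exactly $r_2(c)$. For $d\ge5$, noiseless evaluations would not improve it (Theorems 4.1 and 5.1).

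(c) If the noise is nondegenerate and has a bounded moment of order $p>2$, both procedures yield asymptotically exact confidence intervals without derivative estimates. Their widths exceed (2) by at most an arbitrarily slowly growing factor (Theorems 3.2 and 4.1).

(d) A single blind, nonadaptive procedure attains $c^{-1/2+o(1)}$ on each fixed continuous subanalytic problem with bounded variance. Here the maximizers may be degenerate, nonunique, or on the boundary (Theorem 6.1).

The closest work on blind procedures is that of Wang et al. [2022]. They assume only that a sampled point is $x$-optimal with probability of order $x^\beta$. For $\beta=d/2$, their minimax rates are $c^{-2/(d+4)}$ with equal replication and, up to logarithms, $c^{-2/\max(d,4)}$ with sequential replication. Smoothness gives more information than their assumption does. Accordingly, $r_1$ improves the first exponent in every dimension, and $r_2$ improves the second for $d\ge5$.

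Carpentier and Valko [2015] found a transition at $\beta=2$ for the quality of the selected point. Zhou and Spall [2026] give limit theory for that quantity under a particular sequential rule. Intervals based on order statistics are given by de Haan [1981] for exact evaluations, and by Morozov [2022] when the averaging error is asymptotically negligible in the tail.

When the locations are used, Akhavan et al. [2024] showed that $r_1$ is the minimax rate under an independent random design, for strongly concave objectives and subexponential noise. The new part of (a) is that locations, concavity and light tails are all unnecessary. Procedures that move their points toward the maximizer can attain $c^{-1/2}$ for smooth, strongly concave objectives [Belitser et al. 2012; Akhavan et al. 2020]. They lie outside the classes studied here.

Section 2 sets up the model. Sections 3 and 4 treat equal and sequential replication, and Section 5 proves the matching lower bounds. Section 6 concerns degenerate maxima, and Section 7 concludes.

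## 2. PROBLEM FORMULATION AND BASIC THEORY

Let $\Lambda$ be compact with nonempty interior, and let $\theta_1,\theta_2,\ldots$ be iid with density $g$ on $\Lambda$. Given the points, all replications are independent. The law of $X(\theta)$ is measurable in $\theta$. Write

$$\sigma^2(\theta)=\operatorname{var}X(\theta),\qquad \Delta(\theta)=\alpha^*-\alpha(\theta),\qquad G(x)=P(\Delta(\theta_1)\le x).$$

At each of at most $c$ steps, a *blind* procedure selects an index $i$ and receives a new replication of $X(\theta_i)$. Its selections and its estimate depend only on the outputs received and on independent randomization. A *nonadaptive* procedure chooses $c$ evaluation points, possibly random or repeated, before seeing any output. Its estimate may use both points and outputs.

Fix $s>2$, $K\ge1$ and $p\in(2,3]$, and put

$$\beta=d/2,\qquad \nu=s/2-1,\qquad L=\lceil s/2\rceil.$$

Thus $L-2<\nu\le L-1$.

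*Assumption 1.* $|\alpha|\le K$ and $\sigma^2\le K$ on $\Lambda$.

*Assumption 2.* The ball of radius $1/K$ about a maximizer $\theta^*$ lies in $\Lambda$, and $\Delta(\theta)\ge\|\theta-\theta^*\|^2/K$ on $\Lambda$.

*Assumption 3.* We have $g(\theta^*)\ge1/K$. There are polynomials $\tilde\Delta,\tilde g$ of degree at most $s$, with coefficients bounded by $K$, such that for $\|y\|\le1/K$,

$$|\Delta(\theta^*+y)-\tilde\Delta(y)|\le K\|y\|^s,\qquad |g(\theta^*+y)-\tilde g(y)|\le K\|y\|^{s-2}.$$

Smoothness is needed only at $\theta^*$, and other local maxima are allowed. If $g$ is Lipschitz on $\Lambda$ (uniform, for example), the hypotheses of Theorem 3.2 of Chia and Glynn [2013] imply these assumptions with $s=3$ and some $K$.

The letter $C$ denotes positive constants depending only on $d,s,K,p$. Unless a problem is said to be fixed, it may vary with $c$ subject to the assumptions. Our limit statements are therefore uniform over the class.

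Let $H$ be the Hessian of $\tilde\Delta$ at zero.

**LEMMA 2.1.** *Under Assumptions 1–3, there are coefficients $|a_j|\le C$ such that*

$$\Big|G(x)-\sum_{j=0}^{L-2}a_jx^{\beta+j}\Big|\le Cx^{\beta+\nu},\qquad x\ge0.\tag{3}$$

*Moreover, $A:=a_0\Gamma(\beta+1)=(2\pi)^\beta g(\theta^*)/\sqrt{\det H}\ge1/C$.*

PROOF. It suffices to treat $x\le1/C$. The assumptions give $\tilde\Delta(0)=0$, $\nabla\tilde\Delta(0)=0$ and $H\succeq(2/K)I$. We can therefore choose $r_0\in[1/C,1/K]$ with two properties. First, $\tilde\Delta(y)\ge\|y\|^2/(2K)$ and $\tilde g(y)\ge0$ for $\|y\|\le r_0$. Second, for each unit vector $\omega$, the map

$$r\mapsto r\sqrt{\tilde\Delta(r\omega)/r^2}$$

is smooth on $[-r_0,r_0]$, with derivative at least $1/C$.

The inverse $r_\omega(t)$ of this map is defined for $|t|\le1/C$ and has uniformly bounded derivatives of each fixed order. It satisfies $r_{-\omega}(t)=-r_\omega(-t)$.

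Let $G_0(x)$ be the integral of $\tilde g$ over $\{\|y\|\le r_0:\tilde\Delta(y)\le x\}$. For small $t>0$, polar coordinates give $G_0(t^2)=t^d\Phi(t)$, where

$$\Phi(t)=\int_{\|\omega\|=1}\Big(\frac{r_\omega(t)}t\Big)^d\int_0^1\tilde g(u\,r_\omega(t)\omega)\,u^{d-1}\,du\,d\omega .$$

This function is smooth near zero, and the substitution $\omega\mapsto-\omega$ shows that it is even. Taylor's theorem gives (3) for $G_0$, with $a_0=g(\theta^*)\operatorname{vol}\{y:y^THy\le2\}$. This is the stated value of $a_0$.

The sets defining $G(x)$ and $G_0(2x)$ both lie in $\|y\|\le2\sqrt{Kx}$. There the two errors in Assumption 3 are at most $Cx^{1+\nu}$ and $Cx^\nu$. Hence

$$G_0(x-Cx^{1+\nu})-Cx^{\beta+\nu}\le G(x)\le G_0(x+Cx^{1+\nu})+Cx^{\beta+\nu},$$

and (3) follows. □

We will repeatedly use the consequences

$$G(x)\le Cx^\beta\ \ (x\ge0),\qquad G(x)\ge x^\beta/C\ \ (x\le1),\qquad Ee^{-t\Delta(\theta_1)}\le Ct^{-\beta}\ \ (t>0).\tag{4}$$

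Our estimator combines two known ideas. The endpoint of a distribution can be estimated from its high moments [Girard et al. 2012], a form of the Laplace principle also used in optimization [Dragomir et al. 2026]. Products of independent replications estimate powers of a mean without bias; see Tian et al. [2017] and, for products of the form below, Waudby-Smith and Ramdas [2024].

For an integer $b\ge5K$, a *run at scale $b$* consists of $2^Lb^2$ replications $X_1,X_2,\ldots$ at one point $\theta$. From it we record

$$W_{b,l}=\prod_{j=1}^{2^lb^2}\Big(1+\frac{X_j}b\Big),\qquad 0\le l\le L.$$

For the analysis, put $B=b+\alpha^*$ and $V_{b,l}=(b/B)^{2^lb^2}W_{b,l}$. Then

$$V_{b,l}=\Big(1-\frac{\Delta(\theta)}B\Big)^{2^lb^2}\prod_{j=1}^{2^lb^2}(1+\xi_j),\qquad \xi_j=\frac{X_j-\alpha(\theta)}{b+\alpha(\theta)}.\tag{5}$$

Let $\mu_{b,l}=EV_{b,l}$, with $\theta$ drawn from $g$. By (5), this mean does not depend on the noise at all.

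Define extrapolation weights by

$$\sum_{l=0}^Lw_lz^l=(z-1)^2\prod_{j=1}^{L-2}\frac{z-2^{-j}}{2-2^{-j}}.$$

They satisfy

$$\sum_lw_l2^l=1,\qquad \sum_ll\,w_l=0,\qquad \sum_lw_l2^{-jl}=0\quad(0\le j\le L-2).\tag{6}$$

**LEMMA 2.2.**

*(i) Under Assumption 1, $E[V_{b,l}^2\mid\theta]\le Ce^{-b\Delta(\theta)}$. If also $E|X(\theta)-\alpha(\theta)|^p\le K$, the same bound holds for $E[|V_{b,l}|^p\mid\theta]$.*

*(ii) Under Assumptions 1–3, as $b\to\infty$,*

$$E(1-\Delta(\theta_1)/B)^{jb^2}\sim A(jb)^{-\beta}$$

*for each fixed integer $j\ge1$, and $\sum_lw_l\log\mu_{b,l}=O(b^{-\nu})$.*

PROOF. For $q\in\{2,p\}$ and real $x$, we have $|1+x|^q\le1+qx+C(x^2+|x|^q)$. Thus $E[|1+\xi_j|^q\mid\theta]\le1+C/b^2$. Since $B\le2b$ and $0\le\Delta/B\le1/2$, part (i) follows from (5).

For (ii), we use the identities

$$E(1-\Delta(\theta_1)/B)^k=\int_0^BG(x)\frac kB\Big(1-\frac xB\Big)^{k-1}dx,\tag{7}$$

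$$\int_0^Bx^\gamma\frac kB\Big(1-\frac xB\Big)^{k-1}dx=t^\gamma\,\Gamma(\gamma+1)\,\frac{k^\gamma\Gamma(k+1)}{\Gamma(k+1+\gamma)},\qquad t=B/k.\tag{8}$$

By Stirling's series, the last fraction has an asymptotic expansion in powers of $1/k=t/B$, with leading term one. Inserting (3) shows that (7) equals

$$t^\beta\Big(A+\sum_{j=1}^{L-2}a_j't^j+O(t^\nu)\Big),$$

where the $a_j'$ are bounded and depend on $B$ but not on $k$. This proves the first claim.

Taking logarithms at $t_l=2^{-l}B/b^2$ gives

$$\log\mu_{b,l}=\beta\log t_l+\sum_{j=0}^{L-2}a_j''t_l^j+O(b^{-\nu}),$$

with coefficients that do not depend on $l$. By (6), the weights remove every term but the remainder. □

## 3. LIMIT DISTRIBUTIONS UNDER EQUAL REPLICATION

Make one run at scale $b$ at each of $m$ points, and let $M_{b,l}$ be the average of the resulting values of $W_{b,l}$. Then $\log M_{b,l}$ estimates

$$2^lb^2\log(1+\alpha^*/b)+\log\mu_{b,l}.$$

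The weights (6) preserve the first term and nearly cancel the second, which contains the Hessian. This suggests the estimator

$$\tilde\alpha_b=b\Big(\prod_{l=0}^LM_{b,l}^{\,w_l/b^2}-1\Big).\tag{9}$$

For $2<s\le4$, it is simply $b[(M_{b,0}M_{b,2}/M_{b,1}^2)^{1/b^2}-1]$.

We analyze a more general version, which will also serve in Section 4. Let $\mathcal S=\{\underline b,2\underline b,4\underline b,\ldots,\bar b\}$ be a set of $N$ scales. For each $b\in\mathcal S$, a point has a separate run at scale $b$ and a random weight $R_b\ge0$. Given $\theta$, the runs are independent of one another and of the vector of weights, and

$$E[R_b\mid\theta]=1,\qquad E[R_b^3\mid\theta]\le C(1+b\Delta(\theta))^6.\tag{10}$$

From $m$ iid copies, indexed by $(i)$, form $M_{b,l}=m^{-1}\sum_iR_b^{(i)}W_{b,l}^{(i)}$. Define $\tilde\alpha_b$ by (9), and set

$$\tilde\alpha=\frac1N\sum_{b\in\mathcal S}\tilde\alpha_b,\qquad \widehat{\rm se}^{\,2}=\frac1{m^2}\sum_{i=1}^m\Big(\frac1N\sum_{b\in\mathcal S}\sum_{l=0}^L\frac{w_lR_b^{(i)}W_{b,l}^{(i)}}{b\,M_{b,l}}\Big)^2.\tag{11}$$

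If some $M_{b,l}\le0$, put $\tilde\alpha=0$ and $\widehat{\rm se}=1$. Simple random search is the case $N=1$, $R_b=1$.

The limit distribution requires one more assumption.

*Assumption 4.* $E|X(\theta)-\alpha(\theta)|^p\le K$ on $\Lambda$, and $\sigma^2(\theta)\ge1/K$ whenever $\Delta(\theta)\le1/K$.

**PROPOSITION 3.1.** *Put $v=N^{-2}\sum_{b\in\mathcal S}b^{\beta-2}$ and $\kappa=\bar b^{\,\beta}/m$. Suppose that Assumptions 1–3 and (10) hold, that $\underline b\to\infty$, and that $N^j\kappa\to0$ for every fixed $j\ge0$. Then*

$$\tilde\alpha-\alpha^*=\frac1m\sum_{i=1}^mZ^{(i)}+O_P(\underline b^{-s/2})+o_P\big(\sqrt{v/m}\big),\tag{12}$$

*where the $Z^{(i)}$ are iid copies of a variable $Z$ with $EZ=0$ and $EZ^2\le Cv$.*

*If also Assumption 4 holds and $\underline b^{-s/2}=o(\sqrt{v/m})$, then eventually $EZ^2\ge v/C$, and*

$$m\,\widehat{\rm se}^{\,2}/EZ^2\xrightarrow{P}1,\qquad (\tilde\alpha-\alpha^*)/\widehat{\rm se}\Rightarrow\mathcal N(0,1).$$

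PROOF. Put

$$Y_{b,l}=\frac{R_bV_{b,l}}{\mu_{b,l}},\qquad Z_b=\frac1b\sum_lw_lY_{b,l},\qquad Z=\frac1N\sum_bZ_b.$$

Then $EY_{b,l}=1$, and $EZ=0$ because $\sum_lw_l=0$. Lemma 2.2, (10) and (4) give

$$E[|Y_{b,l}|^q\mid\theta]\le Cb^{q\beta}e^{-b\Delta(\theta)/2},\qquad E|Y_{b,l}|^q\le Cb^{(q-1)\beta}\tag{13}$$

for $q=2$, and also for $q=p$ under Assumption 4.

For $b\le b'$, conditional Cauchy–Schwarz and (4) yield

$$E|Y_{b,l}Y_{b',l'}|\le C(bb')^\beta Ee^{-b'\Delta(\theta_1)/4}\le Cb^\beta.$$

Therefore $E|Z_bZ_{b'}|\le C(b/b')^{\beta/2}(b^{\beta-2}+b'^{\,\beta-2})$. Summing over the geometrically spaced scales gives $EZ^2\le Cv$.

Let $e_{b,l}=m^{-1}\sum_iY_{b,l}^{(i)}-1$. By (13), $Ee_{b,l}^2\le Cb^\beta/m$, so $\max|e_{b,l}|=O_P(\sqrt{N\kappa})=o_P(1)$. When this maximum is at most $1/2$, (6) and (9) give the exact formula

$$\tilde\alpha_b-\alpha^*=B\big(e^{T_b/b^2}-1\big),\qquad T_b=\sum_lw_l\log\big(\mu_{b,l}(1+e_{b,l})\big).$$

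By Lemma 2.2(ii), it follows that

$$\tilde\alpha_b-\alpha^*=\frac1b\sum_lw_le_{b,l}+O\Big(b^{-s/2}+\frac1b\sum_le_{b,l}^2+\frac1{b^2}\sum_l|e_{b,l}|\Big).$$

Now average over $b$. The first term becomes $m^{-1}\sum_iZ^{(i)}$. Since $b^{\beta/2-1}\le N\sqrt v$, the last two terms contribute at most $C(N\sqrt\kappa+1/\underline b)\sqrt{v/m}$ in expectation. This proves (12).

Next suppose that Assumption 4 holds. Condition on $\theta$, the weights, and the first half of every run. The remaining randomness is independent across scales and enters only through the $Y_{b,L}$. With $k=2^{L-1}b^2$, the conditional variance of $V_{b,L}$ is

$$V_{b,L-1}^2\,(1-\Delta(\theta)/B)^{2k}\Big[\Big(1+\frac{\sigma^2(\theta)}{(b+\alpha(\theta))^2}\Big)^k-1\Big].$$

On $\{\Delta(\theta)\le1/b\}$ this is at least $V_{b,L-1}^2/C$. On the same event, Jensen's inequality gives $E[R_b^2V_{b,L-1}^2\mid\theta]\ge1/C$. Hence

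$$EZ^2\ge\frac1{CN^2}\sum_b\frac{G(1/b)}{b^2\mu_{b,L}^2}\ge v/C.$$

By (13), $(E|Z|^p)^{1/p}\le CN\sqrt v\;\bar b^{\,\beta(1/2-1/p)}$. Consequently,

$$m^{1-p/2}E|Z|^p/(EZ^2)^{p/2}\le CN^p\kappa^{p/2-1}\to0.$$

This is Lyapunov's condition. It gives both the central limit theorem for $\sum_iZ^{(i)}$ and the convergence $\sum_i(Z^{(i)})^2/(mEZ^2)\xrightarrow{P}1$.

Finally, the term in parentheses in (11) is $Z^{(i)}$ with each $Y_{b,l}^{(i)}$ divided by $1+e_{b,l}$. By (13), the root mean square over $i$ of the resulting change is $O_P(\sqrt{N\kappa}\,N\sqrt v)=o_P(\sqrt v)$. Thus $m\,\widehat{\rm se}^{\,2}/EZ^2\xrightarrow{P}1$, and (12) completes the proof. □

**THEOREM 3.2.** *Let Assumptions 1–3 hold. Use simple random search with $n=2^Lb^2$ and $m=\lfloor c/n\rfloor$, and the estimator (9).*

*(i) If $b\asymp c^{2/(2s+d)}$, then $\tilde\alpha-\alpha^*=O_P(r_1(c))$.*

*(ii) If Assumption 4 holds and $c^{2/(2s+d)}\ll b\ll c^{2/(d+4)}$, then*

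$$(\tilde\alpha-\alpha^*)/\widehat{\rm se}\Rightarrow\mathcal N(0,1),$$

*and $\widehat{\rm se}$ has exact order $b^{d/4}c^{-1/2}$ in probability.*

*(iii) If, in (ii), the problem is fixed and $\sigma^2$ is continuous at $\theta^*$, then $c^{1/2}b^{-d/4}(\tilde\alpha-\alpha^*)\Rightarrow\mathcal N(0,\eta^2)$, where*

$$\eta^2=\frac{2^L\sqrt{\det H}}{(2\pi)^{d/2}g(\theta^*)}\sum_{l,l'=0}^Lw_lw_{l'}\frac{\exp\big(2^{\min(l,l')}\sigma^2(\theta^*)\big)}{(2^{-l}+2^{-l'})^{d/2}}.$$

PROOF. Here $N=1$, $\kappa\asymp b^{\beta+2}/c\to0$ and $v/m\asymp b^\beta/c$. Parts (i) and (ii) follow from Proposition 3.1.

For (iii), let $l\le l'$. By (5),

$$E[V_{b,l}V_{b,l'}\mid\theta]=\Big(1-\frac{\Delta(\theta)}B\Big)^{(2^l+2^{l'})b^2}\Big(1+\frac{\sigma^2(\theta)}{(b+\alpha(\theta))^2}\Big)^{2^lb^2}.$$

The last factor is bounded, and it tends to $\exp(2^l\sigma^2(\theta^*))$ uniformly on $\{\Delta\le b^{-1/2}\}$. The complement of this set contributes $O(e^{-\sqrt b})$ to the expectation. Lemma 2.2(ii) therefore gives

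$$EY_{b,l}Y_{b,l'}\sim A^{-1}b^\beta(2^{-l}+2^{-l'})^{-\beta}\exp(2^l\sigma^2(\theta^*)).$$

Hence $EZ^2/m\sim\eta^2b^\beta/c$. □

If $z$ is the upper $\delta/2$ normal quantile, part (ii) shows that the coverage of $\tilde\alpha\pm z\,\widehat{\rm se}$ tends to $1-\delta$ uniformly over the class. The optimal allocation in (i) is $m\asymp n^{(2s+d-4)/4}$, which favors exploration more than the allocation $m\asymp n^{d/4}$ does.

## 4. LIMIT DISTRIBUTIONS UNDER SEQUENTIAL REPLICATION

Only points with $\Delta$ of order $1/b$ contribute appreciably to (9), so the others should be abandoned early. Recognizing a gap of $2^{-j}$ takes about $4^j$ replications, and a fraction of order $2^{-j\beta}$ of the points require this effort. The resulting cost per point, $\sum_j2^{(2-\beta)j}$, changes character at $d=4$.

Abandoning points outright would bias the averages $M_{b,l}$. We use Russian roulette instead [Hammersley and Handscomb 1964], which keeps them exactly unbiased.

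An *$(h,\delta)$-estimate* of $\alpha(\theta)$ is the median of $\lceil8\log(1/\delta)\rceil$ averages, each of $\lceil4K/h^2\rceil$ new replications [Nemirovsky and Yudin 1983]. By the inequalities of Chebyshev and Hoeffding, its error exceeds $h$ with probability at most $\delta$.

Let $\gamma_0<\gamma_1$ divide $[1/s,1/2]$ into three equal parts, and let $1\le\omega(c)\le\log c$. Choose the parameters as follows.

| Dimension | Stages $J$ | Scales $\mathcal S$ | Cost factor $D$ |
|---|---|---|---|
| $d\le3$ | $\lceil\gamma_1\log_2c\rceil$ | $\{2^J\}$ | $2^{(2-\beta)J}$ |
| $d=4$ | $\lceil\gamma_1\log_2c\rceil$ | $\{2^j:\gamma_0\log_2c\le j\le J\}$ | $J\log J$ |
| $d\ge5$ | $\lceil\log_2(\omega c^{2/(2s+d-4)})\rceil$ | $\{2^J\}$ | $1$ |

Since $s>2$, in every case there is a constant $\delta_0>0$ such that

$$2^{J\max(\beta,2)}=O(c^{1-\delta_0}).\tag{14}$$

Put $\delta_j=(2\min(j,J+1-j))^{-2}$ for $1\le j\le J$, so that $\sum_{j=1}^J\delta_j<1$. Put $m=\lfloor c/(C_0D)\rfloor$, where $C_0=C_0(d,s,K)$ is sufficiently large.

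*Step 1 (pilot).* Draw $\lceil2^{J\beta}\log c\rceil$ points and apply successive elimination [Even-Dar et al. 2006]. In round $j=1,\ldots,J+1$, compute a $(2^{-j},c^{-2})$-estimate at every remaining point. Discard the points whose estimates are more than $2\cdot2^{-j}$ below the largest. Let $u$ be the largest estimate in the last round.

*Step 2 (roulette).* Draw $m$ new points, each with initial weight one. At each point, do the following for $j=1,\ldots,J$, stopping if the weight becomes zero.

- Compute a $(2^{-j},\delta_j)$-estimate.
- If it is below $u-3\cdot2^{-j}$, multiply the weight by $8$ with probability $1/8$, and by zero otherwise.
- Record the current weight as $R_{2^j}$. If it is positive and $2^j\in\mathcal S$, make a new run at scale $2^j$.

All later weights of an abandoned point are zero.

*Step 3.* Report (11). If the budget runs out before this step, stop and report $\tilde\alpha=0$, $\widehat{\rm se}=1$.

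This procedure is blind and makes at most $c$ replications.

**THEOREM 4.1.** *Let Assumptions 1–3 hold, and use the procedure above.*

*(i) If $\omega=1$, then $\tilde\alpha-\alpha^*=O_P(r_2(c))$.*

*(ii) Suppose that Assumption 4 holds and, if $d\ge5$, that $\omega(c)\to\infty$. Then*

$$(\tilde\alpha-\alpha^*)/\widehat{\rm se}\Rightarrow\mathcal N(0,1).$$

*In probability, $\widehat{\rm se}$ has exact order $r_2(c)$ for $d\le4$, and $\omega^{(d-4)/4}r_2(c)$ for $d\ge5$.*

PROOF. We analyze the procedure without the budget cutoff and show that the cutoff has vanishing probability.

By (4) and a union bound, with probability tending to one, some pilot point has $\Delta\le2^{-J-1}$ and every pilot estimate is within its tolerance. On this event the best pilot point is never discarded, so

$$|u-\alpha^*|\le2^{-J}.\tag{15}$$

On the same event, every survivor of round $j$ has $\Delta\le5\cdot2^{-j}$. The expected pilot cost on this event is therefore at most

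$$C\,2^{J\beta}(\log c)^2\sum_{j=1}^{J+1}2^{(2-\beta)j},$$

which is $o(c)$ by (14). Thus the pilot costs at most $c/2$ with probability tending to one. From now on, condition on a pilot satisfying (15).

For the analysis, generate all estimates and runs of Step 2 in advance, whether or not they are used. Given $\theta$, we have $R_{2^j}=\zeta_1\cdots\zeta_j$, where the factors are independent with mean one. Let $\pi_i$ be the conditional probability that the $i$th estimate falls below its threshold. Then

$$E[\zeta_i^3\mid\theta]=1+63\pi_i,\qquad P(\zeta_i>0\mid\theta)=1-7\pi_i/8.$$

Write $\Delta=\Delta(\theta)$. By (15), $\pi_i\le\delta_i$ if $2^i\Delta\le1$, and $\pi_i\ge1-\delta_i$ if $2^i\Delta>5$.

At most $1+\log_2(1+2^j\Delta)$ indices $i\le j$ have $2^i\Delta>1$. Hence

$$E[R_{2^j}^3\mid\theta]\le64e^{63}(1+2^j\Delta)^6,$$

which verifies (10). Since $\Delta\le2K$, at least $\log_2(2^j\Delta)-C$ indices $1\le i\le j$ have $2^i\Delta>5$. Each of them is survived with probability at most $(1+7\delta_i)/8$. Hence

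$$P(R_{2^j}>0\mid\theta)\le C\min\{1,(2^j\Delta)^{-3}\}.$$

Integrating with (4), stage $j$ is reached with probability at most $C2^{-j\beta'}$, where $\beta'=\min(\beta,5/2)$. The expected cost of a point is thus at most

$$C\sum_{j=1}^J2^{(2-\beta')j}\log(1/\delta_j)\le CD.$$

The cost of a point never exceeds $C4^J$. For large $C_0$, the total cost of Step 2 therefore has mean at most $c/4$ and variance at most $C4^Jc=o(c^2)$. It is at most $c/2$ with probability tending to one.

It remains to apply Proposition 3.1. By (14), $\kappa$ decays as a power of $c$, while $N=O(\log c)$. There are three cases.

- If $d\le3$, then $v=1/D$ and $v/m\asymp1/c$. Also $\underline b^{-s/2}\le c^{-\gamma_1s/2}=o(c^{-1/2})$.
- If $d=4$, then $v=1/N\asymp1/J$ and $v/m\asymp(\log J)/c\asymp(\log\log c)/c$. Also $\underline b^{-s/2}\le c^{-\gamma_0s/2}=o(c^{-1/2})$.
- If $d\ge5$, then $\sqrt{v/m}\asymp\omega^{(d-4)/4}r_2(c)$ and $\underline b^{-s/2}\asymp\omega^{-s/2}r_2(c)$.

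All bounds are uniform over pilots satisfying (15), so both claims follow. □

For $d\ge5$, the rate $r_2(c)$ is faster than the rate $c^{-2/d}$ of the best of $c$ exact evaluations. Hall [1982] established such improvements over the sample maximum for noiseless endpoint estimation. For $d=4$, averaging over scales recovers the logarithmic gain in information familiar from Woodroofe [1972]. The remaining factor $\log\log c$ is the cost of keeping good points alive through order $\log c$ stages. We show next that no blind procedure avoids it.

## 5. LOWER BOUNDS ON THE RATE OF CONVERGENCE

Part (i) below is a standard two-point bound; compare Theorem 9 of Akhavan et al. [2024]. The case $d=4$ of part (ii) needs a finer argument, related to the iterated-logarithm bound of Farrell [1964] for sequential tests. In this section constants may also depend on $\Lambda$.

**THEOREM 5.1.** *Fix $\Lambda$ and $s>2$, and let $K$ be sufficiently large. There is $a>0$ such that, for all large $c$,*

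$$\inf_{\hat\alpha}\ \sup\ P\big(|\hat\alpha-\alpha^*|\ge a\,r(c)\big)\ge1/4$$

*in each of the following cases:*

*(i) $r=r_1$, and the infimum is over nonadaptive procedures;*

*(ii) $r=r_2$, and the infimum is over blind procedures.*

*The supremum is over problems satisfying Assumptions 1–4 with uniform $g$ and additive $\mathcal N(0,1)$ noise. For $d\ge5$, (ii) holds even if $\alpha(\theta_1),\ldots,\alpha(\theta_c)$ are revealed exactly.*

PROOF. Let $\psi$ be smooth and nonincreasing, equal to one on $[0,1/2]$ and to zero on $[1,\infty)$. For small $\varepsilon>0$, put $h=\varepsilon^{2/s}$ and $U(t)=t+\varepsilon\psi(t/h)$. For $z$ in a fixed closed ball in the interior of $\Lambda$, define

$$\alpha_0(\theta)=-\|\theta-z\|^2,\qquad \alpha_1(\theta)=-U(\|\theta-z\|^2).$$

We have $1-C\varepsilon/h\le U'\le1$ and $\varepsilon/h\to0$. The two maxima are therefore $0$ and $-\varepsilon$, and both objectives satisfy Assumption 2. Assumption 3 holds with $\tilde\Delta(y)=\|y\|^2$, because $\varepsilon(1-\psi(\|y\|^2/h))\le2^{s/2}\|y\|^s$. Assumptions 1 and 4 are immediate.

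Let $P_0,P_1$ be the corresponding laws. Let $\mathrm{KL}$ be the Kullback–Leibler divergence of $P_1$ from $P_0$ on the procedure's observations. If $\mathrm{KL}\le1/2$, Pinsker's inequality bounds the total variation distance by $1/2$. Under one of the two laws, the error is then at least $\varepsilon/2$ with probability at least $1/4$. It suffices to prove $\mathrm{KL}\le1/2$ when $\varepsilon$ is a small multiple of $r(c)$.

*Nonadaptive procedures.* By averaging over $z$, we can choose $z$ so that the expected number of evaluations within distance $\sqrt h$ of it is at most $Cch^\beta$. Then $\mathrm{KL}\le Cc\varepsilon^2h^\beta=Cc\varepsilon^{2+d/s}$, which proves (i).

*Blind procedures, $d\le3$.* Even if the points are revealed, each replication contributes at most $\varepsilon^2/2$. Thus $\mathrm{KL}\le c\varepsilon^2/2$.

*Blind procedures, $d\ge5$.* We first derive a bound valid for all $d\ge4$. Let $f_0,f_1$ be the two densities of $Y=-\alpha(\theta_1)$, and put $\rho=f_1/f_0$. Near zero, $f_0(y)=\kappa_0y^{\beta-1}$ for a constant $\kappa_0>0$. We have $\rho=0$ below $\varepsilon$ and $\rho=1$ above $h$. For $y=U(t)\in(\varepsilon,h)$,

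$$\rho(y)=(t/y)^{\beta-1}/U'(t),\qquad y-\varepsilon\le t\le y.$$

Hence $|\rho(y)-1|\le C\min(1,\varepsilon/y)$ on $(0,h)$. With $\ell=\log(1/\varepsilon)$, integration gives

$$E_0(\rho(Y)-1)^2\le\begin{cases}C\varepsilon^2\ell,&d=4,\\ C\varepsilon^2h^{\beta-2},&d\ge5.\end{cases}\tag{16}$$

The observations of a blind procedure can be simulated from $c$ independent copies of $Y$. For $d\ge5$, it follows that $\mathrm{KL}\le Cc\varepsilon^{2+(d-4)/s}$, as required.

*Blind procedures, $d=4$.* Consider first a single point, with outputs $X_1,X_2,\ldots$ and likelihood ratios $\mathcal L_n=E_0[\rho(Y)\mid X_1,\ldots,X_n]$. We claim that, for small $\varepsilon$ and every bounded stopping time $\tau\ge1$,

$$E_1\log\mathcal L_\tau\le\frac{C\varepsilon^2}{\log\ell}\,E_1\tau.\tag{17}$$

Let $Q_x$ be the law of the outputs given $Y=\varepsilon+x$, and put $q(n)=Q_0(\tau>n)$. Pinsker's inequality gives

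$$|Q_x(\tau>n)-q(n)|\le|x|\sqrt n.\tag{18}$$

Set $n_*=\lceil1/h\rceil$ and $q_*=q(n_*)$. We will bound the information from above, and the cost from below, in terms of $q_*$.

The function $\phi(t)=t\log t-t+1$ is convex, and $0\le\phi(t)\le(t-1)^2$. Splitting according to whether $\tau\le n_*$ and applying conditional Jensen gives

$$E_1\log\mathcal L_\tau=E_0\phi(\mathcal L_\tau)\le E_0\phi(\mathcal L_{n_*})+E_0[\phi(\rho(Y));\ \tau>n_*].$$

The first term is the divergence for $n_*$ outputs. Revealing the point bounds it by $Cn_*\varepsilon^2h^2\le C\varepsilon^2h$. In the second term only $Y\le h$ contributes, so (16) and (18) bound it by $C\varepsilon^2\ell(q_*+\sqrt h)$. Since $\sqrt h=e^{-\ell/s}$, we obtain

$$E_1\log\mathcal L_\tau\le C\varepsilon^2\ell\max(q_*,\ell^{-2}).\tag{19}$$

If $q_*\le\ell^{-2}$, this proves (17), because $E_1\tau\ge1$.

Suppose then that $q_*>\ell^{-2}$. Put $\lambda=\lceil\ell\rceil^6$ and $I=\lfloor\log n_*/\log\lambda\rfloor\asymp\ell/\log\ell$. Call $i\in\{1,\ldots,I-2\}$ *good* if

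$$q(\lambda^{i+2})\ge(1-\ell^{-1/2})\,q(\lambda^{i-1}).$$

The nonnegative numbers $\log(q(\lambda^{i-1})/q(\lambda^{i+2}))$ sum to at most $3\log(1/q_*)\le6\log\ell$. Each index that is not good contributes at least $\ell^{-1/2}$. Hence at least $I/2$ indices are good when $\varepsilon$ is small.

Fix a good $i$ and $x>0$ with $\lambda^i\le x^{-2}<\lambda^{i+1}$. Put

$$n_1=\lambda^{i-1},\qquad n_2=\lfloor(\log\ell)/(4x^2)\rfloor,$$

so that $n_1\le n_2\le\lambda^{i+2}$. Since $x\sqrt{n_1}\le\ell^{-3}\le q(n_1)/\ell$, (18) yields

$$Q_x(\tau>n_1)\ge\tfrac34q(n_1),\qquad Q_{2x}(\tau>n_1)\le2q(n_1).$$

On the first $n_2$ outputs, $(dQ_x/dQ_0)^2=e^{x^2n_2}\,dQ_{2x}/dQ_0$. By Cauchy–Schwarz,

$$Q_x(n_1<\tau\le n_2)^2\le Q_0(n_1<\tau\le n_2)\,e^{x^2n_2}\,Q_{2x}(\tau>n_1)\le2\ell^{-1/4}q(n_1)^2.$$

Thus $Q_x(\tau>n_2)\ge q_*/2$, and the mean of $\tau$ under $Q_x$ is at least $q_*(\log\ell)/(8x^2)$.

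Under $P_1$, the density of $Y-\varepsilon$ at small $x>0$ is at least $\kappa_0x$. Integrating over the range of $x$ attached to a good index therefore contributes at least $\kappa_0q_*(\log\ell)(\log\lambda)/16$ to $E_1\tau$. These ranges are disjoint, so

$$E_1\tau\ge q_*\,\ell\log\ell/C.$$

Together with (19), this proves (17).

Now take any blind procedure, and let $\tau_i$ be its number of replications at point $i$. The likelihood ratio of its observations is $\prod_i\mathcal L^{(i)}_{\tau_i}$, with $\mathcal L_0^{(i)}=1$. Condition on the procedure's randomization and on the entire output sequences of all points other than $i$. Then $\tau_i$ is a stopping time for point $i$, bounded by $c$, and it is either identically zero or at least one. Applying (17) conditionally and summing gives

$$\mathrm{KL}\le\frac{C\varepsilon^2}{\log\ell}\sum_iE_1\tau_i\le\frac{Cc\,\varepsilon^2}{\log\log(1/\varepsilon)}.$$

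This is at most $1/2$ when $\varepsilon$ is a small multiple of $(\log\log c/c)^{1/2}$. □

Theorems 3.2, 4.1 and 5.1 identify both minimax rates up to constant factors. Above dimension four, sequential replication changes the optimal rate exactly as if four decision variables had been removed.

## 6. DEGENERATE MAXIMA

The method uses the geometry of the problem only through an expansion of $G$. Such expansions exist well beyond Assumptions 2 and 3, which we now drop.

*Assumption 5.* The compact set $\Lambda$ is the closure of its interior, $\alpha$ is continuous, $g$ is positive and bounded on $\Lambda$, and $\sigma^2$ is bounded. The set $\Lambda$ and the functions $\alpha,g$ are globally subanalytic.

This covers a box or polytope with uniform $g$, and any objective built by sums, products, maxima and minima from functions analytic near $\Lambda$.

We use two published facts. First, when the fibers of a globally subanalytic family have finite volume, that volume is a polynomial in globally subanalytic functions of the parameter and their logarithms [Comte et al. 2000]. Second, a globally subanalytic function of one variable has a convergent Puiseux expansion at $0^+$ [van den Dries 1986].

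**THEOREM 6.1.** *There are an allocation $(m(c),n(c))$ and a blind estimator $\check\alpha(c)$ for simple random search, neither depending on the problem or its dimension, with the following property. For every fixed problem satisfying Assumption 5 and every $\varepsilon>0$,*

$$c^{1/2-\varepsilon}(\check\alpha(c)-\alpha^*)\xrightarrow{P}0.$$

PROOF. For $x>0$, $G(x)$ is the volume of $\{(\theta,t):\theta\in\Lambda,\ \Delta(\theta)\le x,\ 0\le t\le g(\theta)\}$, and it lies in $(0,1]$. By the two facts above, for all sufficiently large integers $k$,

$$G(x)=\sum_{r\in\{0,\,1/k!,\,2/k!,\ldots\}}\ \sum_{i=0}^ka_{r,i}\,x^r(\log x)^i,\qquad 0<x\le\frac1{2k},\tag{20}$$

with $|a_{r,i}|\le k^{r+1}$ and not all coefficients zero. Write the dominant term as $ax^\beta(\log x)^\iota$. In this proof $\beta$ denotes this exponent.

Let $\mathcal C_k$ be the class of problems, in any dimension, for which (20) holds with these coefficient bounds, $\beta\le k$, $|a|\ge1/k$, and Assumption 1 holds with $K=k$. These classes increase, and every problem satisfying Assumption 5 belongs to one of them. For each $k\ge3$, we will construct a procedure with

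$$\sup_{\mathcal C_k}P\big(|\check\alpha_k-\alpha^*|>c^{-1/2+1/k}\big)\to0.\tag{21}$$

This suffices. Choose $c_k\uparrow\infty$ so that the supremum is at most $1/k$ for $c\ge c_k$, and use the $k$th procedure when $c_k\le c<c_{k+1}$.

Fix $k$; constants now depend only on $k$. Put

$$\bar r=k^2+k,\qquad \mathcal R=\{0,1/k!,\ldots,\bar r\},\qquad L=(k+1)|\mathcal R|,\qquad b=\lceil c^{1/k^2}\rceil.$$

Run simple random search with $n=2^Lb^2$ and $m=\lfloor c/n\rfloor$. Write $M_l$ and $\bar V_l$ for the averages of $W_{b,l}$ and $V_{b,l}$, and put $\mu_l=\mu_{b,l}$. Compute

$$\hat\beta=\frac{\log(M_1/M_0^2)}{\log b},\qquad u_0=b\big[(M_0M_2/M_1^2)^{1/b^2}-1\big],$$

$$w(z)=\sum_lw_lz^l=\prod_{r\in\mathcal R,\ r\ge\hat\beta-1/2}(z-2^{-r})^{k+1}.$$

Let $\check\alpha_k$ be the root $u>-b$ nearest to $u_0$ of

$$\sum_lw_lM_l(1+u/b)^{-2^lb^2}=0.\tag{22}$$

If any of these quantities is undefined, put $\check\alpha_k=0$.

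Consider any sequence of problems in $\mathcal C_k$. The pair $(\beta,\iota)$ takes finitely many values, so we may assume it is constant. Truncating (20) at $r=\bar r$ leaves an error of at most $C(x^{\bar r}+x^{\bar r+1})$ for all $x>0$. Insert the truncated series in (7). The logarithmic terms are handled by differentiating (8) in $\gamma$. Its Stirling expansion may be differentiated, since it is locally uniform in complex $\gamma$. We obtain

$$\mu_l=\sum_{r\in\mathcal R,\ r\ge\beta}p_r(l)\,2^{-rl}+O(b^{-\bar r}),\qquad \mu_l\sim|a|\,\Gamma(\beta+1)(2^lb)^{-\beta}(\log b)^\iota.\tag{23}$$

Here each $p_r$ is a polynomial of degree at most $k$, with coefficients depending on $b$ and the problem.

Expansion (20) also gives $Ee^{-b\Delta(\theta_1)}\le C\mu_0$. By Lemma 2.2(i),

$$\bar V_l/\mu_l=1+O_P(\delta),\qquad \delta=b^{1+\beta/2}c^{-1/2}\to0.$$

Since $M_1/M_0^2=\bar V_1/\bar V_0^2$, it follows that $\hat\beta\xrightarrow{P}\beta$. With probability tending to one, $w$ is therefore one of finitely many polynomials that contain the factor for every $r\ge\beta$ in $\mathcal R$ and satisfy $w(2^{1-\beta})\ne0$. It suffices to treat each such $w$ separately. By (23), $\sum_lw_l\mu_l=O(b^{-\bar r})$.

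Substitute $y=b^2\log(B/(b+u))$. Equation (22) becomes $F(y)=0$, where

$$F(y)=\mu_0^{-1}\sum_lw_l\bar V_l\,e^{2^ly}.$$

We have

$$F(0)=O_P(\delta+b^{\beta-\bar r})=O_P(\delta),\qquad F'(0)\xrightarrow{P}w(2^{1-\beta})\ne0.$$

Also $|F''|\le C$ on $[-1,1]$ with probability tending to one. So, with probability tending to one, $F$ has exactly one zero in a fixed small neighborhood of the origin, and that zero is $O_P(\delta)$.

The point $u_0$ corresponds to $y=-\log(\bar V_0\bar V_2/\bar V_1^2)=o_P(1)$, so this zero is the one selected. Therefore

$$\check\alpha_k-\alpha^*=O_P(\delta/b)=O_P(c^{-1/2+1/(2k)}),$$

which proves (21). □

Unlike the earlier results, Theorem 6.1 is not uniform over problems. Its constants are also enormous, so it should be read as a statement about attainable exponents.

## 7. CONCLUSION

For a smooth nondegenerate maximum, the rate $c^{-2/(d+4)}$ reflects the choice of the largest sample mean as estimator. With the estimator (9), the outputs of simple random search achieve the best rate of any nonadaptive design. Sequential replication improves this to $r_2(c)$, which no blind procedure can beat. Under Assumption 4, both methods have normal limits with standard errors computed from the outputs.

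These results concern the optimal value, and do not improve the quality of the best sampled point. The allocations in Sections 3 and 4 use $s$ and $d$, and the sequential procedure also uses $K$. We have not optimized constants. In particular, Theorem 3.2(iii) suggests rescaling the outputs so that $2^L\sigma^2(\theta^*)$ is moderate. Choosing the scale from the data, and finding the sharp minimax constants, remain open.
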